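\documentclass[a4paper,10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmd}{\mathop{}\!\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{The Size of Stochastic Reduced Models in Distribution: Dimension-Free Bounds for Bilinear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case size of a reduced order model (ROM) of accuracy $\eps$ is determined, up to constants in the exponent, for bilinear stochastic differential equations with additive and multiplicative noise.
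The systems start at zero, evolve on a fixed time interval and satisfy a uniform Lipschitz and smoothing bound. Controls are deterministic with bounded energy, and output matrices have Frobenius norm at most one.
No decay of singular values is assumed.
The size of a ROM accounts for its state dimension, its noise dimension and the norm of its coefficients.
No size suffices for pathwise accuracy on this class.
In contrast, the law of the output path can always be reproduced, for all controls, with size $\exp(O(\log^2(1/\eps)/\log\log(1/\eps)))$, regardless of the numbers of states, noises, inputs and outputs.
The order of this exponent is optimal, even for one output.
For the fixed-time distributions of one output, the optimal size is polynomial in $1/\eps$.
A ROM that is accurate on average over the training controls can be inferred from a number of trajectories independent of the state and noise dimensions.
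\end{abstract}

\section{Introduction}
Stochastic models with many degrees of freedom are often driven by equally many sources of noise.
Optimising such a model requires a Monte-Carlo simulation for every candidate control, and the purpose of model order reduction (MOR) is to provide a small surrogate for this task.
The full order model (FOM) considered here is the It\^o stochastic differential equation (SDE)
\begin{equation}\label{eq:FOM}
\rmd X=\Big[AX+a+\sum_{i=1}^m(N_iX+b_i)u_i\Big]\rmd t+\sum_{j=1}^d(G_jX+g_j)\rmd W_j,\qquad X(0)=0,
\end{equation}
for $t\in[0,1]$, with state $X(t)\in\R^n$, a deterministic control $u$ and a standard Wiener process $W$.
The quantity of interest is an output $CX(t)\in\R^p$.
A reduced order model (ROM) is a smaller equation of the same form, with state $\hat X$ and Wiener process $\hat W$, together with a lifting matrix $V$ such that $CV\hat X$ approximates $CX$.

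The established MOR methods for such systems take $\hat W=W$ and aim at pathwise accuracy.
They include balanced truncation \cite{BR15,BH}, optimisation-based reduction \cite{RF} and Galerkin projection \cite{RPD}.
Their error bounds involve Gramians or neglected singular values and are useful when these quantities are small.
Truncated signatures provide universal bilinear surrogates \cite{BaR,RW}, but their dimension grows like a power of the number of driving signals.

A different point of view was taken by Freitag, Nicolaus and Redmann \cite{FNR}.
They infer a ROM for additive noise from state observations.
Since $W$ is not observed, their ROM has its own Wiener process, possibly of another dimension, and is only required to be accurate in distribution.
Their analysis assumes that a pathwise accurate Galerkin model exists, and they name multiplicative noise as an open direction.
In that work, approximation in distribution is thus a concession to missing data.
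This leaves the question of whether it is in fact more powerful than pathwise approximation, and how small such a ROM can be.
Classical results on approximation in law do not answer it.
Stochastic mode elimination \cite{MTV} needs a separation of time scales.
Mimicking theorems \cite{Gy} produce nonlinear, time-dependent coefficients, which change when the control is changed.

The goal of this paper is to answer the question for all systems \eqref{eq:FOM} that satisfy the Lipschitz and smoothing bound \eqref{eq:H} below, with $\|u\|_{L^2}\le1$ and $\|C\|_F\le1$.
Let
\[
\lambda(\eps):=\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.
\]
The smallest ROM size that guarantees the error $\eps$ on this class, for all $n$, $d$ and $m$, is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
notion of accuracy & one output & arbitrarily many outputs\\\hline
pathwise & $\infty$ & $\infty$\\
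law of the output path & $\exp\Theta(\lambda(\eps))$ & $\exp\Theta(\lambda(\eps))$\\
law of the output at each fixed time & $\eps^{-\Theta(1)}$ & $\exp\Theta(\lambda(\eps))$
\end{tabular}
\end{center}
Here, the size is the maximum of the state dimension, the noise dimension and the Euclidean norm of the coefficients.
Hence every system of the class can be reduced in distribution, including those that cannot be reduced pathwise.
To our knowledge, no quantitative bound of this kind, uniform in the state and noise dimensions, was available for \eqref{eq:FOM}.

The central step is a compression of the noise by random matrices.
The substitution we use is a blockwise version of the one of Ghazi, Kamath and Raghavendra \cite{GKR}.
They show that it preserves correlations of Gaussian polynomials, with a number of variables that is exponential in a power of the degree.
We need the joint law of an entire random input-output map, and we obtain it from a $\chi^2$-estimate based on hypercontractivity.
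The use of hypercontractivity to show that random sections sample sets accurately goes back to Klartag and Regev \cite{KR}.
Closedness and compactness of the laws of Gaussian polynomials of bounded degree were proved in \cite{HMP}; see \cite{DS,Jo} for related regularity lemmas.

The paper is organised as follows.
Section \ref{sec:setting} fixes the class of systems and approximates the FOM by a polynomial in the increments of noise and control.
Section \ref{sec:noise} reduces the noise dimension of this polynomial.
In Section \ref{sec:upper}, the result is realised by an autonomous SDE, which gives the upper bounds of Theorems \ref{thm:path} and \ref{thm:marg}.
Section \ref{sec:lower} contains the lower bounds and ends with Theorem \ref{thm:main}, the precise form of the table.
Section \ref{sec:learn} treats the inference from data.

\section{Model order reduction in distribution}\label{sec:setting}
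We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_q$ for the $L^q$-norm of a random quantity.
The set $\cU$ of controls is the unit ball of $L^2([0,1];\R^m)$.
With $\bar u=(1,u)$, $\bar X=(1,X)$ and $Z(t)=(\int_0^t\bar u\rmd s,W(t))$, equation \eqref{eq:FOM} reads
\[
\rmd X=AX\rmd t+F(\bar X)\rmd Z,\qquad F(x_0,x):=\big[ax_0,\ (N_ix+b_ix_0)_{i\le m},\ (G_jx+g_jx_0)_{j\le d}\big].
\]

\paragraph{Admissible systems}
Fix $\kappa\ge4$ and $\beta\in[0,\frac12)$, and put $\gamma=\frac12-\beta$.
A FOM is \emph{admissible} if
\begin{equation}\label{eq:H}
|\rme^{tA}F(\bar x)|+t\,|A\rme^{tA}F(\bar x)|\le\kappa\,t^{-\beta}|\bar x|\qquad\text{for all }t\in(0,1],\ \bar x\in\R^{1+n}.
\end{equation}
Suppose that $|F(\bar x)|\le\kappa_0|\bar x|$, which is the usual Lipschitz and growth condition.
Then \eqref{eq:H} holds with $\kappa\ge2\kappa_0$ for every symmetric negative semidefinite $A$, however stiff.
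For general $A$, it holds with a $\kappa$ depending only on $\kappa_0$ and the spectral norm of $A$.
Positive $\beta$ allows for rough noise that is smoothed by the semigroup.

Throughout, $c$ denotes positive constants that depend only on $\kappa$ and $\beta$ and may change between occurrences.
The tolerance $\eps$ is always smaller than a constant depending only on $\kappa$ and $\beta$.

\paragraph{Error criteria}
A ROM has \emph{size} at most $r$ if its state dimension, its noise dimension and the Euclidean norm of the array of all its coefficients, including $V$, are at most $r$.
It need not be admissible, and $V$ need not be injective.
For $C\in\R^{p\times n}$ with $|C|\le1$, define
\begin{align*}
e_{\mathrm{strong}}&=\sup_{u\in\cU}\ \sup_{t\le1}\ \|CX(t)-CV\hat X(t)\|_2,\\
e_{\mathrm{path}}&=\sup_{u\in\cU}\ \cW_2(CX,CV\hat X),\\
e_{\mathrm{marg}}&=\sup_{u\in\cU}\ \sup_{t\le1}\ \cW_2(CX(t),CV\hat X(t)).
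\end{align*}
Here, $\cW_q$ is the Wasserstein distance between the laws, and the space of continuous paths carries the supremum norm.
Clearly, $e_{\mathrm{marg}}\le e_{\mathrm{path}}$.
In $e_{\mathrm{strong}}$, the pair $(W,\hat W)$ is jointly a Wiener process whose correlation may be chosen freely, for instance $\hat W=W$.
Some normalisation of $C$ is unavoidable, because $W(1)/\sqrt d$ is not close in $\cW_2$ to any random vector in a low-dimensional subspace.

For each criterion, let $r_\bullet(\eps,p)$ be the least integer $r$ such that every admissible FOM, with every output matrix with $p$ rows and $|C|\le1$, has a ROM of size at most $r$ with $e_\bullet\le\eps$.
We put $r_\bullet(\eps,\infty)=\sup_pr_\bullet(\eps,p)$.

\paragraph{Standard inequalities}
For $q\ge2$ and a predictable matrix-valued process $R$, the Burkholder--Davis--Gundy, Cauchy--Schwarz and Minkowski inequalities give
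\begin{equation}\label{eq:BDG}
\Big\|\sup_{t'\le t}\Big|\int_0^{t'}R\rmd Z\Big|\Big\|_q^2\le c_q\int_0^t\|R(s)\|_q^2\rmd s .
\end{equation}
The constant depends only on $q$, and one can take $c_2=16$.
We also use two forms of Gaussian hypercontractivity \cite[Chapter 5]{Ja}.
If $\xi,\xi'$ are standard Gaussian vectors that are jointly Gaussian, with cross-covariance of spectral norm at most $\rho$, then
\begin{equation}\label{eq:hyp1}
\Prob(\xi\in E,\ \xi'\in E)\le\Prob(\xi\in E)^{2/(1+\rho)}
\end{equation}
for every Borel set $E$.
If $Q$ is a polynomial of degree at most $k$ with values in a Euclidean space, then
\begin{equation}\label{eq:hyp2}
\|Q(\xi)\|_4\le3^{k/2}\|Q(\xi)\|_2 .
\end{equation}

\paragraph{Block polynomials}
A \emph{block polynomial} is a vector-valued polynomial $P$ in $K$ blocks of variables $\zeta_\ell=(v_\ell,\xi_\ell)$ that is affine in each block.
Its norm $\|P\|$ is the Euclidean norm of its coefficients.
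This equals its $L^2$-norm when all variables are independent standard Gaussians.
We call $P=(P_1,\dots,P_K)$ \emph{causal} if $P(0)=0$ and $P_j$ depends only on $\zeta_1,\dots,\zeta_j$.

In what follows, $\xi$ is standard Gaussian, whereas $v$ is deterministic with $|v|^2\le2$.
Let $\Phi(v)=(v^\alpha/\sqrt{\alpha!})_\alpha$, indexed by all multi-indices, so that $\langle\Phi(v),\Phi(v')\rangle=\rme^{\langle v,v'\rangle}$.
Only monomials with $\alpha!=1$ occur in $P$.
Hence there is a matrix-valued polynomial $Q$ with
\begin{equation}\label{eq:Q}
P(v,\xi)=Q(\xi)\Phi(v),\qquad\|Q(\xi)\|_2=\|P\|,\qquad\|P(v,\xi)\|_2\le\rme\|P\|.
\end{equation}

Let $h=1/K$ and $t_j=jh$.
For $j=1,\dots,K$, let $\psi_j(t)=\max\{0,1-|Kt-j-1|\}$.
These functions perform piecewise linear interpolation with a delay of one step.
They satisfy $\sum_j\psi_j\le1$, and $\psi_j(t)=0$ for $t\le t_j$.
The next proposition removes all large dimensions except that of the noise.

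\begin{proposition}\label{pro:poly}
For every admissible FOM there are integers $K,n',m'\le\eps^{-c}$ and $k\le c\log(1/\eps)/\log\log(1/\eps)$, matrices $V_0\in\R^{n\times n'}$ and $U\in\R^{(1+m)\times m'}$ with orthonormal columns, and a causal block polynomial $P$ with the following properties.
It has blocks in $\R^{m'}\times\R^d$, values in $(\R^{n'})^K$, degree at most $k$ and $\|P\|^2\le cK$.
Moreover,
\[
\Big\|\sup_{t\le1}\Big|CX(t)-CV_0\sum_j\psi_j(t)P_j(v,\xi)\Big|\Big\|_2\le\eps
\]
for all $u\in\cU$ and $|C|\le1$, where
\begin{equation}\label{eq:incr}
v_\ell=h^{-1/2}\int_{t_{\ell-1}}^{t_\ell}U^T\bar u\rmd s,\qquad\xi_\ell=h^{-1/2}\big(W(t_\ell)-W(t_{\ell-1})\big).
\end{equation}
\end{proposition}
\begin{proof}
We make four approximations, each with error at most $\eps/4$.

\emph{Time.} Write $\Psi(t)\bar x=\rme^{tA}F(\bar x)$ and $\zeta_\ell=h^{-1/2}(Z(t_\ell)-Z(t_{\ell-1}))$.
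The deterministic parts $v_\ell$ of these blocks satisfy $|v|^2\le\|\bar u\|_{L^2}^2\le2$.
The exponential Euler scheme
\begin{equation}\label{eq:Euler}
X_0=0,\qquad X_j=\sqrt h\sum_{\ell=1}^j\big[\Psi(t_j-t_{\ell-1})\bar X_{\ell-1}\big]\zeta_\ell
\end{equation}
defines a causal block polynomial.
By Lemma \ref{lem:Euler} in the appendix, $\sum_j\psi_jX_j$ approximates $X$ as required for some $K\le\eps^{-c}$.

\emph{Degree.} Let $X_j^{(q)}$ be the homogeneous part of degree $q$, and note that $\|\bar X_j^{(0)}\|=1$.
The summands in \eqref{eq:Euler} have no monomials in common. Therefore,
\[
\|X_j^{(q)}\|^2\le\kappa^2\sum_{\ell=1}^jh\,(t_j-t_{\ell-1})^{-2\beta}\|\bar X_{\ell-1}^{(q-1)}\|^2 .
\]
For every $\mu>0$, we have
\begin{equation}\label{eq:weight}
\sum_{i\ge1}h\,(ih)^{-2\beta}\rme^{-\mu ih}\le\int_0^\infty t^{-2\beta}\rme^{-\mu t}\rmd t=\Gamma(2\gamma)\mu^{-2\gamma}.
\end{equation}
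Induction gives $\rme^{-\mu t_j}\|X_j^{(q)}\|^2\le(\kappa^2\Gamma(2\gamma)\mu^{-2\gamma})^q$, and the choice $\mu=q$ yields $\|X_j^{(q)}\|^2\le(cq^{-2\gamma})^q$.
Let $P$ be the part of $(X_1,\dots,X_K)$ of degree at most $k$.
Then $\|P\|^2\le cK$, and the remainder has squared norm at most $Kk^{-\gamma k}$ for large $k$.
By \eqref{eq:Q}, a $k$ of the stated size suffices.

\emph{States.} Let $g$ be standard Gaussian in all variables.
The matrix $\sum_j\E[P_j(g)P_j(g)^T]$ has trace $\|P\|^2$.
Let $V_0$ consist of its $n'$ leading eigenvectors, or of all of them if $n$ is smaller.
The remaining eigenvalues are at most $\|P\|^2/n'$, so that $\sum_j\|C(I-V_0V_0^T)P_j\|^2\le\|P\|^2/n'$ for all $|C|\le1$.
By \eqref{eq:Q}, some $n'\le\eps^{-c}$ suffices.
We replace $P_j$ by $V_0^TP_j$.

\emph{Controls.} For each $\ell$, write $P=R_\ell+\sum_iv_{\ell,i}R_{\ell,i}$ with polynomials $R_\ell,R_{\ell,i}$ that do not involve $v_\ell$.
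The Gram matrix $\Sigma=\sum_\ell(\langle R_{\ell,i},R_{\ell,i'}\rangle)_{i,i'}$ has trace at most $K\|P\|^2$.
Let $U$ consist of its $m'$ leading eigenvectors, with the same convention as before, and put $w_\ell=(I-UU^T)v_\ell$.
We replace $v_\ell$ by $UU^Tv_\ell$, one block at a time.
By \eqref{eq:Q}, the $\ell$-th replacement changes $P(v,\xi)$ in $L^2$ by at most $\rme(w_\ell^T\Sigma w_\ell)^{1/2}\le\rme|v_\ell|(K/m')^{1/2}\|P\|$.
Since $\sum_\ell|v_\ell|\le\sqrt{2K}$, some $m'\le\eps^{-c}$ suffices.
Finally, we take $U^Tv_\ell$ as the new variables.
Neither of the last two steps increases $\|P\|$ or affects causality.
\end{proof}

In order to treat all controls at once, we measure the matrices in \eqref{eq:Q} by
\[
|Q|_*:=\sup_{|v|^2\le2}|Q\Phi(v)|=\sup_{\alpha\in\cA}\langle Q,\alpha\rangle\le\rme|Q|,\qquad\cA:=\{y\Phi(v)^T:\ |y|\le1,\ |v|^2\le2\}.
\]
This seminorm admits short approximations.
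The proof is the greedy argument known from weak regularity lemmas \cite{FK}.

\begin{lemma}\label{lem:greedy}
Let $y$ and $v$ have the dimensions $n_0$ and $m_0$, and let $\delta\in(0,1)$.
There is a $\delta/2$-net $\cA_\delta\subset\cA$, with respect to $|\cdot|$, such that $\log\#\cA_\delta\le(n_0+m_0)\log(c/\delta)$.
For every $Q$ with $|Q|\le1$, there is a list of at most $4\rme^2/\delta^2$ elements $\alpha_l\in\cA_\delta$ with
\[
\Big|Q-\frac{\delta}{2\rme^2}\sum_l\alpha_l\Big|_*\le\delta .
\]
\end{lemma}
\begin{proof}
The derivative of $\Phi$ satisfies $|\Phi'(v)w|^2=\rme^{|v|^2}(|w|^2+\langle v,w\rangle^2)\le3\rme^2|w|^2$.
Thus $\cA$ is a Lipschitz image of a bounded subset of $\R^{n_0+m_0}$, which gives the net.

Start with $R=Q$.
As long as $\langle R,\alpha\rangle>\delta/2$ for some $\alpha\in\cA_\delta$, subtract $\delta\alpha/(2\rme^2)$ from $R$.
Since $|\alpha|\le\rme$, each step lowers $|R|^2$ by at least $\delta^2/(4\rme^2)$.
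At termination, $|R|\le1$ and $\langle R,\alpha\rangle\le\delta/2$ on the net. Hence $|R|_*\le\delta$.
\end{proof}

\section{Construction of the reduced noise}\label{sec:noise}
The noise cannot be truncated like the controls, because each $\xi_\ell$ has unit variance in every direction.
Instead, we restrict each block to a random sphere of low dimension.
Let $S_1,\dots,S_K\in\R^{d\times D}$ have independent standard Gaussian entries.
Let $\theta_1,\dots,\theta_K$ be independent of these and of each other, and uniformly distributed on the unit sphere of $\R^D$.
Write $S\theta=(S_\ell\theta_\ell)_{\ell\le K}$.

For fixed $\theta$, the vector $S\theta$ is standard Gaussian.
For fixed $S$ and $D<d$, its law is singular.
The following lemma shows that this singularity is invisible to a given measurement with not too many outcomes, whatever the value of $d$.

\begin{lemma}\label{lem:slice}
Let $\Lambda:(\R^d)^K\to\{1,\dots,M\}$ be measurable.
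Let $\mu$ be the law of $\Lambda(\xi)$, and let $\mu_S$ be the law of $\Lambda(S\theta)$ given $S$.
If $\tau\in(0,1]$ and $\sqrt D\ge2\tau^{-2}\log M\,\log(4K)$, then $\E\,d_{\mathrm{TV}}(\mu_S,\mu)\le\tau$.
\end{lemma}
\begin{proof}
We have $\E\mu_S=\mu$, so outcomes with $\mu(i)=0$ can be discarded.
Let $\theta'$ be an independent copy of $\theta$, and let $\rho=\max_\ell|\langle\theta_\ell,\theta'_\ell\rangle|$.
Given $\theta$ and $\theta'$, the vectors $S\theta$ and $S\theta'$ are jointly Gaussian, and their cross-covariance has spectral norm $\rho$.
By \eqref{eq:hyp1},
\[
\E\,\mu_S(i)^2=\Prob\big(\Lambda(S\theta)=\Lambda(S\theta')=i\big)\le\E\,\mu(i)^{2/(1+\rho)}.
\]
Since $\sum_i\mu(i)^s\le M^{1-s}$ for $s\in[0,1]$, the $\chi^2$-divergence satisfies
\[
1+\E\,\chi^2(\mu_S,\mu)=\sum_i\frac{\E\,\mu_S(i)^2}{\mu(i)}\le\E\sum_i\mu(i)^{\frac{1-\rho}{1+\rho}}\le\E\,M^{2\rho}.
\]
The variable $\sqrt D\langle\theta_\ell,\theta_\ell'\rangle$ is symmetric, and its even moments are at most those of a standard Gaussian.
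Hence $\E\,\rme^{\sqrt D\rho}\le2K\rme^{1/2}\le4K$.
As $2\log M\le\sqrt D$, Jensen's inequality gives
\[
\E\,M^{2\rho}\le(4K)^{2\log M/\sqrt D}\le\rme^{\tau^2}\le1+2\tau^2 .
\]
The claim follows from $d_{\mathrm{TV}}\le\frac12\sqrt{\chi^2}$.
\end{proof}

We apply the lemma to a measurement that records the whole map $v\mapsto P(v,\xi)$ up to a small error.

\begin{theorem}\label{thm:noise}
Let $P$ be a block polynomial of degree at most $k$, with $K$ blocks in $\R^{m'}\times\R^d$ and values in $\R^{n_0}$.
Let $\delta\in(0,\frac12]$.
There are $D\le(K(n_0+m')/\delta)^c$ and matrices $S_\ell\in\R^{d\times D}$ such that
\[
\hat P(v,\eta):=P\big(v,\ S_1\eta_1/\sqrt D,\dots,S_K\eta_K/\sqrt D\big)
\]
satisfies $\|\hat P\|\le2\|P\|$ and
\[
\E\sup_{|v|^2\le2}|P(v,\xi)-\hat P(v,\eta)|^2\le c\,3^k\delta\,\|P\|^2
\]
for a suitable coupling of standard Gaussian vectors $\xi\in(\R^d)^K$ and $\eta\in(\R^D)^K$.
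\end{theorem}
\begin{proof}
Assume $\|P\|=1$, and let $Q$ be as in \eqref{eq:Q}.
Lemma \ref{lem:greedy}, applied with $\delta^2$ and rescaled, partitions the ball $\{|Q|\le1/\delta\}$ into finitely many Borel cells of $|\cdot|_*$-diameter at most $2\delta$.
We add the complement of the ball as one more cell.
The number $M$ of cells satisfies
\[
\log M\le c\,\delta^{-4}(n_0+Km')\log(c/\delta).
\]
Let $\Lambda(\xi)$ be the cell that contains $Q(\xi)$.
Choose the smallest $D\ge K\delta^{-4}$ for which Lemma \ref{lem:slice} applies with $\tau=\delta^2$.
This $D$ obeys the stated bound.

Let $S$ be random for the moment, and put $\hat Q(\eta)=Q(S\eta/\sqrt D)$.
Write $\eta_\ell/\sqrt D=R_\ell\theta_\ell$ in polar coordinates.
Then $\E R_\ell^2=1$ and
\[
2(1-\E R_\ell)=\E(R_\ell-1)^2\le\E(R_\ell^2-1)^2=2/D.
\]
Decompose $Q=\sum_IQ_I$, where $Q_I$ is linear in each $\xi_\ell$ with $\ell\in I$ and does not involve the other blocks.
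This gives $\hat Q(\eta)=\sum_IQ_I(S\theta)\prod_{\ell\in I}R_\ell$.
Averaged over $S$, the vector $S\theta$ is standard Gaussian and independent of the radii.
By orthogonality of the $Q_I$, we obtain $\E\|\hat P\|^2=\E|\hat Q(\eta)|^2=1$ and
\[
\E|\hat Q(\eta)-Q(S\theta)|^2=\sum_I\|Q_I(\xi)\|_2^2\cdot2\big(1-(\E R_1)^{\#I}\big)\le\frac{2K}{D}\le2\delta^4 .
\]
By three applications of Markov's inequality, we can fix an $S$ such that
\[
\|\hat P\|\le2,\qquad\E_\eta|\hat Q(\eta)-Q(S\theta)|^2\le8\delta^4,\qquad d_{\mathrm{TV}}(\mu_S,\mu)\le4\delta^2 .
\]

Couple the labels $\Lambda(\xi)$ and $\Lambda(S\theta)$ maximally, and draw $\xi$ and $\eta$ from their conditional laws given these labels.
Let $E$ be the event that the labels agree, that $|Q(\xi)|\le1/\delta$, and that $|\hat Q(\eta)-Q(S\theta)|\le\delta$.
Then $\Prob(E^c)\le(4+1+8)\delta^2$.
On $E$, we have $|Q(\xi)-\hat Q(\eta)|_*\le(2+\rme)\delta$.
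On the complement, the Cauchy--Schwarz inequality and \eqref{eq:hyp2} give
\[
\E\big[|Q(\xi)-\hat Q(\eta)|_*^2;\,E^c\big]\le\rme^2\big(\|Q(\xi)\|_4+\|\hat Q(\eta)\|_4\big)^2\sqrt{13}\,\delta\le c\,3^k\delta .\qedhere
\]
\end{proof}

Since the substitution acts within each block, $\hat P$ is again a block polynomial of degree at most $k$, and it is causal if $P$ is.

\section{Closeness to the FOM}\label{sec:upper}
The polynomial $\hat P$ refers to a time grid, whereas a ROM has constant coefficients.
We remove the grid by trigonometric approximation.
Let $\Pi_J$ be the orthogonal projection in $L^2[0,1]$ onto the span of $\cos(\pi lt)$, $0\le l\le J$.
If $g$ is constant on the $K$ cells of the grid, its $l$-th coefficient in the orthonormal cosine basis is at most $K\|g\|_{L^2}/l$.
For $\psi_j$, we integrate by parts and use $\|\psi_j'\|_{L^2}\le K$.
This yields
\begin{equation}\label{eq:trig}
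\|g-\Pi_Jg\|_{L^2}\le KJ^{-1/2}\|g\|_{L^2},\qquad\sup_t|\psi_j-\Pi_J\psi_j|\le KJ^{-1/2}.
\end{equation}
The resulting kernels are separable and can be realised as in the classical theory of Volterra series \cite{Br}.

\begin{proposition}\label{pro:real}
Let $\hat P$ be a causal block polynomial of degree at most $k$, with $K$ blocks in $\R^{m'}\times\R^D$, and let $V_0,U$ be as in Proposition \ref{pro:poly}.
For every $J\ge K^2$, there is a ROM with noise dimension $D$ and size at most $(1+\|\hat P\|)(2J(m'+D))^{ck}$ such that
\[
\Big\|\sup_{t\le1}\Big|V\hat X(t)-V_0\sum_j\psi_j(t)\hat P_j(v,\eta)\Big|\Big\|_2\le c^kK^2J^{-1/2}\|\hat P\|
\]
for all $u\in\cU$.
Here, $(v,\eta)$ is given by \eqref{eq:incr} with $\hat W$ in place of $W$.
\end{proposition}
\begin{proof}
Let $\hat Z(t)=(\int_0^tU^T\bar u\rmd s,\hat W(t))$.
For a family $f=(f_{\nu_1\dots\nu_q})$ of kernels on $[0,1]^q$, define the iterated It\^o integral
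\[
\cI_q(f)(t)=\sum_{\nu}\int_{0<s_1<\dots<s_q<t}f_\nu(s)\rmd\hat Z_{\nu_1}(s_1)\cdots\rmd\hat Z_{\nu_q}(s_q).
\]
By \eqref{eq:BDG} and induction, $\|\sup_t|\cI_q(f)(t)|\|_2\le4^q\|f\|_{L^2}$.

A monomial in the blocks $\ell_1<\dots<\ell_q$ is the iterated integral of $h^{-q/2}$ times the indicator of the corresponding product of cells.
Hence there are step kernels $f_{j,q}$ with $\sum_q\|f_{j,q}\|_{L^2}^2=\|\hat P_j\|^2$ and
\[
\hat P_j(v,\eta)=\sum_{q=1}^k\cI_q(f_{j,q})(t)\qquad\text{for }t\ge t_j .
\]
In particular, this identity holds whenever $\psi_j(t)\neq0$.
Applying \eqref{eq:trig} in each variable gives $\|f_{j,q}-\Pi_J^{\otimes q}f_{j,q}\|_{L^2}\le qKJ^{-1/2}\|f_{j,q}\|_{L^2}$.
Consequently, the process
\[
\tilde X(t)=V_0\sum_j(\Pi_J\psi_j)(t)\sum_q\cI_q(\Pi_J^{\otimes q}f_{j,q})(t)
\]
satisfies the claimed error bound.

It remains to write $\tilde X$ as $V\hat X$.
The process $\tilde X$ is a linear combination, with coefficient vectors of norm at most $c^kK\|\hat P\|$, of at most $k(2J+1)^{k+1}(m'+D)^k$ processes
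\[
\rme^{\rmi\omega_0t}\int_{0<s_1<\dots<s_q<t}\rme^{\rmi(\omega_1s_1+\dots+\omega_qs_q)}\rmd\hat Z_{\nu_1}(s_1)\cdots\rmd\hat Z_{\nu_q}(s_q),\qquad|\omega_l|\le\pi J .
\]
Put $\bar\omega_l=\omega_0+\omega_{l+1}+\dots+\omega_q$.
The displayed process is the last component of the autonomous system
\[
\rmd z_0=\rmi\bar\omega_0z_0\rmd t,\qquad\rmd z_l=\rmi\bar\omega_lz_l\rmd t+z_{l-1}\rmd\hat Z_{\nu_l}\quad(1\le l\le q),\qquad z(0)=(1,0,\dots,0).
\]
Indeed, $\rme^{-\rmi\bar\omega_lt}z_l(t)$ is the iterated integral formed from the first $l$ factors.
We collect these systems, pass to real and imaginary parts and subtract the initial values.
The result has the form \eqref{eq:FOM}.
Since the columns of $U$ are unit vectors, its size is bounded as stated.
\end{proof}

Combining the previous results gives the main upper bound.

\begin{theorem}\label{thm:path}
Every admissible FOM has a ROM of size at most $\exp(c\lambda(\eps))$ and noise dimension at most $\eps^{-c}$ with the following property.
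There is a coupling of $W$ and $\hat W$ such that
\[
\Big\|\sup_{t\le1}|CX(t)-CV\hat X(t)|\Big\|_2\le\eps
\]
for all $u\in\cU$, all $p$ and all $C\in\R^{p\times n}$ with $|C|\le1$.
In particular, $e_{\mathrm{path}}\le\eps$.
Neither the ROM nor the coupling depends on $u$ or $C$.
\end{theorem}
\begin{proof}
Take $P$ from Proposition \ref{pro:poly}.
By the bound on $k$, every factor of the form $c^k$ is at most $1/\eps$ for small $\eps$.
We apply Theorem \ref{thm:noise} with $n_0=Kn'$ and with $\delta$ a sufficiently high fixed power of $\eps$.
This gives $\hat P$ with $D\le\eps^{-c}$ and a coupling for which $\|P(v,\xi)-\hat P(v,\eta)\|_2\le\eps$ for all $|v|^2\le2$.
Using independent Brownian bridges, we extend $\xi$ and $\eta$ to Wiener processes $W$ and $\hat W$ with these normalised increments.

Proposition \ref{pro:real} with a suitable $J\le\eps^{-c}$ contributes a third error of at most $\eps$.
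The size of the ROM is at most $\eps^{-ck}\le\exp(c\lambda(\eps))$.
Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

Under this coupling, $W$ and $\hat W$ are Wiener processes separately, but in general not jointly.
Proposition \ref{pro:strong} below shows that this freedom is essential.

If only the fixed-time laws of one output matter, a much smaller ROM exists.
It runs finitely many frozen realisations of the noise in parallel and uses a scalar Wiener process to switch between them.

\begin{theorem}\label{thm:marg}
For every admissible FOM and every $C\in\R^{1\times n}$ with $|C|\le1$, there is a ROM of size at most $\eps^{-c}$, with scalar noise, such that $e_{\mathrm{marg}}\le\eps$.
\end{theorem}
\begin{proof}
We may assume $|C|=1$, and it suffices to reach the error $c\eps$.
Take $P$ from Proposition \ref{pro:poly}, and let $Q$ be the matrix associated by \eqref{eq:Q} with the $\R^K$-valued polynomial $(CV_0P_j)_j$.
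Then $CX(t)$ is within $\eps$ in $L^2$ of $\langle Q(\xi),\alpha\rangle$, where $\alpha=(\psi_j(t))_j\Phi(v)^T\in\cA$.
By \eqref{eq:hyp2}, we have $\|Q(\xi)\|_4\le B$ for some $1\le B\le\eps^{-c}$.

\emph{Frozen realisations.}
Draw $L=\lceil\delta^{-2}\log(8\#\cA_\delta)\rceil$ independent copies $\xi^i$ of $\xi$.
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, an empirical distribution function deviates somewhere from the true one by more than $\delta$ with probability at most $2\rme^{-2L\delta^2}$.
We can therefore fix the $\xi^i$ such that the deviation is at most $\delta$ for all variables $\langle Q(\xi),\alpha\rangle$ with $\alpha\in\cA_\delta$, and such that $L^{-1}\sum_i|Q(\xi^i)|^4\le2B^4$.

On the real line, $\cW_1$ is the $L^1$-distance of the distribution functions.
Splitting this integral at $\pm B\delta^{-1/2}$ bounds it by $cB\delta^{1/2}$.
The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, applied to the quantile coupling, gives $\cW_2\le cB\delta^{1/6}$.
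Passing from the net to an arbitrary $\alpha\in\cA$ adds at most $cB\delta$.
Thus, for some $L\le\eps^{-c}$ and all $u$ and $t$, the law of $CX(t)$ is within $2\eps$ in $\cW_2$ of the empirical law of the numbers
\[
y_i(t)=\sum_j\psi_j(t)\,CV_0P_j(v,\xi^i),\qquad i=1,\dots,L.
\]
Moreover, $|Q(\xi^i)|$ and $|y_i(t)|$ are at most $\eps^{-c}$.

\emph{Realisation of $y_i$.}
By Lemma \ref{lem:greedy}, the map $v\mapsto Q(\xi^i)\Phi(v)$ is uniformly within $\eps$ of a sum of at most $\eps^{-c}$ terms $y\,\rme^{\langle v',v\rangle}$ with $|y|\le1$ and $|v'|^2\le2$.
By causality, we may evaluate the $j$-th component at $(v_1,\dots,v_j,0,\dots,0)$.
Hence $y_i(t)$ is within $\eps$ of a sum of at most $\eps^{-c}$ terms
\[
b\,\psi_j(t)\exp\Big(\int_0^t\langle g,\bar u\rangle\rmd s\Big),
\]
where $|b|\le1$, and $g$ is a step function that vanishes after $t_j$ and has $\|g\|_{L^2}^2\le2$.
Neither $b$ nor $g$ depends on $u$.

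We replace $\psi_j$ and $g$ by $\Pi_J\psi_j$ and $\Pi_Jg$, and the exponential by its Taylor polynomial of degree $J\ge K^2$.
The exponent stays in $[-2,2]$, so by \eqref{eq:trig} each term changes by at most $cKJ^{-1/2}$.
For some $J\le\eps^{-c}$, we obtain $\tilde y_i$ with $|y_i(t)-\tilde y_i(t)|\le2\eps$ for all $u$ and $t$.
With $w(t)=\int_0^t\langle\Pi_Jg,\bar u\rangle\rmd s$, each term of $\tilde y_i$ is a linear combination of the functions
\[
\rme^{\rmi\pi lt}w(t)^q/q!,\qquad0\le q\le J,\quad|l|\le(J-q+1)J .
\]
Differentiation shows that these functions solve a closed autonomous bilinear system.
All $\tilde y_i$ are therefore outputs of one deterministic bilinear system of size at most $\eps^{-c}$.

\emph{Switching.}
Divide $\R/2\pi\mathbb Z$ into $L$ equal arcs $E_i$.
Let $\chi_i$ be the Fej\'er mean of order $J'\ge K$ of the indicator $\mathbf 1_{E_i}$.
Then $\chi_i\ge0$, $\sum_i\chi_i=1$ and $\|\chi_i-\mathbf 1_{E_i}\|_{L^2}^2\le c/J'$.
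Define
\[
\hat Y(t)=\sum_{i=1}^L\chi_i(J'\hat W(t))\,\tilde y_i(t).
\]
Replacing $\tilde y_i$ by $y_i$ changes $\hat Y(t)$ by at most $2\eps$.
For $t\le h$, this settles the matter, because all $y_i(t)$ vanish.
For $t\ge h$, the density of $J'\hat W(t)$ modulo $2\pi$ differs from the uniform density by at most $c\exp(-J'^2h/2)$.
We first replace $\chi_i$ by $\mathbf 1_{E_i}$ and then the density by the uniform one.
This shows that the $\cW_2$-distance of $\hat Y(t)$ from the empirical law of the $y_i(t)$ is at most
\[
2\eps+c\max_i|y_i(t)|\big(LJ'^{-1/2}+\exp(-J'^2h/4)\big).
\]
This is at most $3\eps$ for some $J'\le\eps^{-c}$.

Finally, $z=\exp(\rmi lJ'\hat W)$ solves $\rmd z=-\frac12(lJ')^2z\rmd t+\rmi lJ'z\rmd\hat W$.
The products of these processes, for $|l|\le J'$, with the deterministic states above solve a closed system.
After passing to real coordinates and subtracting the initial values, it has the form \eqref{eq:FOM} and size at most $\eps^{-c}$.
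One additional constant in the output is not needed: it equals $\hat Y(0)$, which is at most $2\eps$ in modulus, and we drop it.
The remaining output has the form $\hat C\hat X$, and we set $V=C^T\hat C$.
\end{proof}

\section{Optimality of the ROM size}\label{sec:lower}
All examples in this section are uncontrolled.
We begin with the pathwise criterion, for which no restriction on the ROM coefficients is needed.

\begin{proposition}\label{pro:strong}
For every $r$, there is an admissible FOM with one output such that every ROM with at most $r$ states has $e_{\mathrm{strong}}>1/3$.
\end{proposition}
\begin{proof}
Let $d=2r+2$ and $X=(W/\sqrt d,Y)$, where $\rmd Y=\sum_{j\le d}X_j\rmd W_j$ and $Y$ is the output.
Then $A=0$ and $|F(\bar x)|\le|\bar x|$.
Put $\xi=\sqrt2\,W(\frac12)$ and $\xi'=\sqrt2(W(1)-W(\frac12))$.
Since $Y(1)=(|W(1)|^2-d)/(2\sqrt d)$, we have $\E[Y(1)\xi\xi'^T]=I/(2\sqrt d)$.

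The ROM output $\hat Y(1)$ is an affine function of $\hat X(\frac12)$, whose coefficients depend only on the increments of $\hat W$ after time $\frac12$.
By independence of the increments of $(W,\hat W)$, the matrix $\E[\hat Y(1)\xi\xi'^T]$ has rank at most $r+1$.
The variables $\xi_i\xi_j'$ are orthonormal.
Bessel's inequality and the Eckart--Young theorem give
\[
\|Y(1)-\hat Y(1)\|_2^2\ge\frac{d-r-1}{4d}=\frac18 .\qedhere
\]
\end{proof}

The lower bounds in distribution follow by counting.
An \emph{output model} is an equation of the form \eqref{eq:FOM} together with an output matrix $\hat C$ with $p$ rows.
Its size is defined with $\hat C$ in place of $V$.
A ROM of size at most $r$ yields an output model of size at most $r$ through $\hat C=CV$.

\begin{lemma}\label{lem:count}
For $r\ge1$ and $\delta\in(0,1)$, there is a set $\cM$ of output models of size at most $r$ with
\[
\log\#\cM\le c\,(1+m+p)\,r^3\big(r^2+\log(1/\delta)\big)
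\]
such that every output model of size at most $r$ is within $\delta$ of an element of $\cM$ in the sense of $e_{\mathrm{path}}$.
\end{lemma}
\begin{proof}
After padding with zeros, the coefficient arrays form a ball of radius $r$ in a space of dimension at most $c(1+m+p)r^3$.
Drive two such models by the same noise and the same control.
By \eqref{eq:BDG} and the Gronwall lemma, $\|\sup_t|\hat X(t)|\|_2\le\rme^{cr^2}$.
The same argument bounds the difference of the outputs, in this norm, by $\rme^{cr^2}$ times the distance of the coefficient arrays.
A net of the ball with radius $\delta\rme^{-cr^2}$ has the stated properties.
\end{proof}

The next lemma provides many well separated distributions.

\begin{lemma}\label{lem:sep}
Let $k$ be sufficiently large, and let $\xi$ be standard Gaussian in $\R^d$.
Let $f,f'$ be multilinear homogeneous polynomials of degree $k$ with $\|f(\xi)\|_2,\|f'(\xi)\|_2\le1$ and $\|f(\xi)-f'(\xi)\|_2\ge\frac12$.
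Then
\[
\cW_1\big((\xi,f(\xi)),(\xi,f'(\xi))\big)\ge100^{-k}.
\]
\end{lemma}
\begin{proof}
The Paley--Zygmund inequality and \eqref{eq:hyp2} give $\Prob(|f(\xi)-f'(\xi)|\ge\frac14)\ge\frac12 9^{-k}$.
Let $\rho=9^{-k}/(64\sqrt k)$.
Since $\E|\nabla^jf(\xi)|^2\le k^j$, Taylor's formula yields
\[
\E\sup_{|x-\xi|\le\rho}|f(x)-f(\xi)|\le\sum_{j\ge1}\frac{(\rho\sqrt k)^j}{j!}\le2\rho\sqrt k .
\]
Hence the supremum exceeds $\frac18$ with probability at most $\frac14 9^{-k}$.
With probability at least $\frac14 9^{-k}$, the point $(\xi,f'(\xi))$ therefore has distance at least $\rho$ from the graph of $f$.
The distance from this graph is a $1$-Lipschitz function that vanishes at $(\xi,f(\xi))$.
Thus $\cW_1\ge\frac14 9^{-k}\rho$, which is at least $100^{-k}$ for large $k$.
\end{proof}

We now embed these distributions into admissible systems.
To obtain a single output, the coordinates of the noise are transmitted on different carrier frequencies.

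\begin{theorem}\label{thm:pack}
There is a $c_0>0$ such that, for all small $\eps$, there are families of admissible FOMs with output matrices $|C|\le1$ whose pairwise distances are at least $5\eps$, of the following kinds:
\begin{enumerate}
\item at least $2^{\exp(c_0\lambda(\eps))}$ systems with a common $p\le1/\eps$, separated in the sense of $e_{\mathrm{marg}}$;
\item at least $2^{\exp(c_0\lambda(\eps))}$ systems with $p=1$, separated in the sense of $e_{\mathrm{path}}$;
\item at least $2^{\eps^{-c_0}}$ systems with $p=1$, separated in the sense of $e_{\mathrm{marg}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $k^{-22k}\ge5\eps$, and put $d=k^k$.
Then $k$ is of the order $\log(1/\eps)/\log\log(1/\eps)$.
The multilinear homogeneous polynomials of degree $k$ on $\R^d$ form a space of dimension
\[
M=\binom dk\ge k^{k(k-1)}\ge\exp(c_0\lambda(\eps)).
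\]
By comparison of volumes, its Gaussian $L^2$ unit ball contains $2^M$ polynomials $f$ at mutual distance at least $\frac12$.

For each of them, let $T_j=\nabla^jf(W)/\sqrt{k!}$.
All derivatives of $f$ are harmonic, so $\rmd T_j=T_{j+1}\cdot\rmd W$, where the dot contracts the last index.
Moreover, $T_j(0)=0$ for $j<k$, and $T_k$ is a constant tensor of norm at most one.
Hence $(T_0,\dots,T_{k-1})$ solves an equation \eqref{eq:FOM} with $A=0$ and $|F(\bar x)|\le|\bar x|$.

For the first statement, we add the states $W/\sqrt d$ and take the output $(W,f(W))/(2d)$.
The system is admissible, and $|C|^2=(d^2+k!)/(4d^2)\le1$.
By Lemma \ref{lem:sep}, the output laws at time one are separated by $100^{-k}/(2d)\ge d^{-22}\ge5\eps$.

For the second statement, let $\sigma=d^{-10}$, $\tau=d^{-3}$ and $\omega_l=2\pi l/\tau$ for $l=1,\dots,d$.
In place of $W/\sqrt d$, we add the complex states $x_l=\sigma(\rme^{\rmi\omega_lt}-1)$ and $z_l=\sigma^2\rme^{\rmi\omega_lt}W_l$.
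They solve
\[
\rmd x_l=(\rmi\omega_lx_l+\rmi\omega_l\sigma)\rmd t,\qquad\rmd z_l=\rmi\omega_lz_l\rmd t+\sigma(x_l+\sigma)\rmd W_l .
\]
On this part, $A$ is skew-symmetric with spectral norm $2\pi d^4$, and $|F(\bar x)|\le\sigma(2\pi d^{9/2}+2)|\bar x|$.
The product of these two factors tends to zero, so the whole system is admissible for large $k$.
We take the output $Y_f=d^{-21}y_f$, where
\[
y_f(t)=f(W(t))+\sum_{l=1}^d\cos(\omega_lt)W_l(t).
\]
Its output matrix satisfies $|C|^2=d^{-42}(k!+d^{41})\le1$.

Define the linear demodulation map
\[
\mathcal Dy=\Big(\Big(\frac2\tau\int_{1-\tau}^1y(t)\cos(\omega_lt)\rmd t\Big)_{l\le d},\ \frac1\tau\int_{1-\tau}^1y(t)\rmd t\Big).
\]
By Bessel's inequality, $|\mathcal Dy|^2\le\frac2\tau\int_{1-\tau}^1y^2\rmd t\le2\sup_t|y(t)|^2$.
If $W(t)$ is replaced by $W(1)$ in $y_f$, then $\mathcal D$ returns exactly $(W(1),f(W(1)))$.
For $t\in[1-\tau,1]$, this replacement has mean square error at most $(k+d)\tau\le2d^{-2}$.
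Therefore,
\[
\|\mathcal Dy_f-(W(1),f(W(1)))\|_2\le2/d .
\]
Together with Lemma \ref{lem:sep}, we obtain for large $k$
\[
\cW_1(Y_f,Y_{f'})\ge\frac{d^{-21}}{\sqrt2}\Big(100^{-k}-\frac4d\Big)\ge d^{-22}\ge5\eps .
\]

For the third statement, let $L=\lfloor(5\eps)^{-1/4}\rfloor$.
Consider the deterministic systems $\dot x_l=2\pi\rmi lx_l+a_l$, $l=1,\dots,L$, with $a_l=\pm L^{-2}$.
They are admissible for large $L$.
Their outputs
\[
L^{-1/2}\sum_l\operatorname{Re}x_l(t)=L^{-1/2}\sum_l\frac{a_l\sin(2\pi lt)}{2\pi l}
\]
differ by at least $L^{-4}\ge5\eps$ in $L^2[0,1]$, and hence in the supremum norm, for any two of the $2^L$ choices of signs.
\end{proof}

Collecting the previous results, we obtain the table of the introduction.

\begin{theorem}\label{thm:main}
Let $\kappa\ge4$ and $\beta\in[0,\frac12)$.
There are $c_1,c_2,\eps_0>0$, depending only on $\kappa$ and $\beta$, such that for all $\eps\le\eps_0$ and $1\le p\le\infty$,
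\begin{gather*}
r_{\mathrm{strong}}(\eps,p)=\infty,\qquad\rme^{c_1\lambda(\eps)}\le r_{\mathrm{path}}(\eps,p)\le\rme^{c_2\lambda(\eps)},\\
\eps^{-c_1}\le r_{\mathrm{marg}}(\eps,1)\le\eps^{-c_2},\qquad\rme^{c_1\lambda(\eps)}\le r_{\mathrm{marg}}(\eps,\infty)\le\rme^{c_2\lambda(\eps)}.
\end{gather*}
\end{theorem}
\begin{proof}
The quantities $r_\bullet(\eps,p)$ are non-decreasing in $p$, since zero rows can be added to $C$.
The first statement is Proposition \ref{pro:strong}.
The upper bounds are Theorems \ref{thm:path} and \ref{thm:marg}.

Suppose that each member of a family from Theorem \ref{thm:pack} has a ROM of size at most $r$ and error at most $\eps$.
Then each member is within $2\eps$ of an element of the set $\cM$ of Lemma \ref{lem:count} with $\delta=\eps$.
Different members require different elements.
The logarithm of the cardinality of the family is thus at most $c(1+p)r^3(r^2+\log(1/\eps))$.
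Solving for $r$ gives the three lower bounds.
\end{proof}

\begin{remark}
The bound on the ROM coefficients enters the lower bounds only through Lemma \ref{lem:count}.
Theorem \ref{thm:pack} itself concerns surrogates of any type, including nonlinear ones.
It shows that a description of the output path law to accuracy $\eps$ needs $\exp(\Omega(\lambda(\eps)))$ bits in the worst case.
\end{remark}

\section{Nonintrusive inference}\label{sec:learn}
The construction in Theorem \ref{thm:path} uses the FOM coefficients.
However, the theorem also shows that a finite set of candidate models, independent of $n$ and $d$, contains a good surrogate for every admissible FOM.
A minimum distance estimator in the manner of Yatracos \cite{Ya} can select one from data.

Let $\varpi$ be a probability measure on $\cU$.
The data consist of $L$ independent pairs $(u^i,Y^i)$.
Here, $u^i$ has the law $\varpi$, and $Y^i$ is one path of the output $Y_u=CX$ under the control $u=u^i$.
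The noise is independent of the control and is not observed.
Let $\cW_b$ denote the largest difference of expectations over all $1$-Lipschitz functionals on path space with values in $[0,1]$.
Note that $\cW_b\le\cW_2$.

\begin{theorem}\label{thm:learn}
Let $\vartheta\in(0,1)$ and $L\ge(1+m+p)\exp(c\lambda(\eps))+c\,\eps^{-2}\log(1/\vartheta)$.
There is an estimator that uses only the data and $\kappa,\beta,\eps$ and returns an output model of size at most $\exp(c\lambda(\eps))$ with the following property.
For every admissible FOM, every $|C|\le1$ and every $\varpi$, its output $\hat Y_u$ satisfies
\[
\int_{\cU}\cW_b(Y_u,\hat Y_u)\,\varpi(\rmd u)\le\eps
\]
with probability at least $1-\vartheta$.
\end{theorem}
\begin{proof}
Take $\cM$ from Lemma \ref{lem:count}, with $\delta=\eps$ and with the size $r$ of Theorem \ref{thm:path}.
Some $\mathfrak a_*\in\cM$ has $e_{\mathrm{path}}\le2\eps$.
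For each pair $\mathfrak a,\mathfrak b\in\cM$ and each $u$, choose a test functional $\phi_{\mathfrak a\mathfrak b}(u,\cdot)$ that attains $\cW_b(Y^{\mathfrak a}_u,Y^{\mathfrak b}_u)$ up to $\eps$.
The choice is measurable in $u$ if we take the first suitable member of a fixed sequence of test functionals that is dense for pointwise convergence.

The estimator returns a minimiser $\hat{\mathfrak a}\in\cM$ of
\[
\Delta(\mathfrak a)=\max_\phi\Big|\frac1L\sum_{i=1}^L\Big(\phi(u^i,Y^i)-\E\big[\phi(u,Y_u^{\mathfrak a})\big]_{u=u^i}\Big)\Big|,
\]
where $\phi$ ranges over the chosen functionals.
By Hoeffding's inequality, all these averages are within $\eps$ of their expectations with probability at least $1-2(\#\cM)^3\rme^{-L\eps^2/2}$.
On this event, $\Delta(\hat{\mathfrak a})\le\Delta(\mathfrak a_*)\le3\eps$, so the expected discrepancies of $\hat{\mathfrak a}$ are at most $4\eps$.
Using $\phi_{\hat{\mathfrak a}\mathfrak a_*}$, we see that the averaged distance between $\hat{\mathfrak a}$ and $\mathfrak a_*$ is at most $(4+2+1)\eps$.
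The averaged distance of $\hat{\mathfrak a}$ from the FOM is thus at most $9\eps$.
The claim follows by rescaling $\eps$ and inserting the bound on $\#\cM$.
\end{proof}

\section{Conclusion and further research}
For admissible bilinear SDEs on a fixed time interval, approximation in distribution is strictly more powerful than pathwise approximation.
It is always possible with a ROM whose size depends only on the tolerance and on the constants in \eqref{eq:H}, and the order of the logarithm of the optimal size was determined.
For a single output, reproducing the fixed-time laws is superpolynomially cheaper than reproducing the law of the path.

Several questions remain.
First, the results concern the worst case, and the constants in the exponents are large.
The estimator of Theorem \ref{thm:learn} is an exhaustive search, and its guarantee is an average over the training controls.
It would be useful to combine the noise compression with balanced truncation or operator inference, so that decaying singular values are exploited when they are present.
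Second, the lower bounds in distribution take the norm of the coefficients into account, and we do not know whether they hold for the state dimension alone.
Finally, feedback controls, infinite time horizons and drifts that are nonlinear in the state are not covered.
Theorem \ref{thm:noise} applies to any block polynomial, so for nonlinear drifts the missing ingredient is a counterpart of Proposition \ref{pro:poly}.

\appendix
\section{A dimension-free estimate for the time discretisation}
The following estimate is standard.
We include the proof because it matters here that the constant is independent of all dimensions.

\begin{lemma}\label{lem:Euler}
For every admissible FOM and every $u\in\cU$, the scheme \eqref{eq:Euler} satisfies
\[
\Big\|\sup_{t\le1}\Big|X(t)-\sum_j\psi_j(t)X_j\Big|\Big\|_2\le c\,h^{\gamma/2}.
\]
\end{lemma}
\begin{proof}
Let $q=4/\gamma$.
By \eqref{eq:H}, the operator norms of $\Psi$ satisfy
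\[
\|\Psi(t)\|\le\kappa t^{-\beta},\qquad\|\Psi(t+\delta)-\Psi(t)\|\le2\kappa t^{-\beta}\min\{1,\delta/t\}
\]
for $0<t\le t+\delta\le1$.
The square of the second bound has integral at most $c\delta^{2\gamma}$.

We apply \eqref{eq:BDG} to the representation $X(t)=\int_0^t\Psi(t-s)\bar X(s)\rmd Z(s)$ and obtain
\[
\|X(t)\|_q^2\le c\int_0^t(t-s)^{-2\beta}\big(1+\|X(s)\|_q^2\big)\rmd s .
\]
Multiplying by $\rme^{-\mu t}$ and using \eqref{eq:weight} with a large $\mu$ gives $\sup_t\|X(t)\|_q\le c$.
The same representation then yields $\|X(t+\delta)-X(t)\|_q\le c\delta^\gamma$.
By the Kolmogorov--Chentsov theorem, whose constant does not depend on the state space, the H\"older seminorm of $X$ of order $\gamma/2$ has $L^q$-norm at most $c$.

Let $E_j=\|X(t_j)-X_j\|_q^2$.
Subtracting \eqref{eq:Euler} from the representation and using the above bounds, we find
\[
E_j\le ch^{2\gamma}+c\sum_{\ell=1}^jh\,(t_j-t_{\ell-1})^{-2\beta}E_{\ell-1}.
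\]
The same exponential weights give $E_j\le ch^{2\gamma}$.
Hence $\|\max_j|X(t_j)-X_j|\|_q\le cK^{1/q}h^\gamma\le ch^{\gamma/2}$.
Finally, $\sum_j\psi_j(t)X_j$ is a convex combination of those $X_j$, $j\ge0$, for which $|t-t_j|\le2h$.
The H\"older bound completes the proof.
\end{proof}

\end{document}
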